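# A linear-time algorithm for unbalanced minimum cost assignment with polynomial cost resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum cost $\lambda$-assignment problem asks for a cheapest way to distribute $n$ points among $k\le n$ sites of prescribed capacities. For real weights, let the *resolution* $\kappa$ be the range of the weights divided by the difference between the two smallest values of the total cost. For every fixed $\varepsilon>0$, we give an exact Las Vegas algorithm with expected time $O((kn+k^{2+\varepsilon})(1+\log_n\kappa))$. If $\kappa\le n^{O(1)}$, as holds for integer weights of $O(\log n)$ bits, this gives the optimal time $O(kn)$ for all $k\le n^{1-\varepsilon}$. The earlier linear-time algorithms need $k\le n^{1/3}/\log n$, but do not depend on $\kappa$.

## 1 Introduction

Suppose that $n$ pupils must be placed in $k$ schools. School $j$ has $\lambda_j$ seats, and sending pupil $u$ there costs $\omega(u,j)$. We would like to fill the seats as cheaply as possible, in about the time needed to read the costs.

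Formally, let $A$ be a set of $n$ *points* and $B=\{1,\dots,k\}$ a set of *sites*, where $k\le n$. Every edge $(u,j)\in A\times B$ has a real weight $\omega(u,j)$. Let $\lambda_1,\dots,\lambda_k$ be nonnegative integers with sum $n$.

**Definition 1.** A *$\lambda$-assignment* is a map $a:A\to B$ with $|a^{-1}(j)|=\lambda_j$ for all $j$. Its *cost* is $\omega(a)=\sum_u\omega(u,a(u))$. Its *gap* is its cost minus the minimum cost.

**Definition 2.** Let $W$ be the largest weight minus the smallest, and let $\delta$ be the least positive gap. The *resolution* is $\kappa=\max(1,W/\delta)$. If no gap is positive, $\kappa=1$.

**Problem 1.** Compute a $\lambda$-assignment of gap zero.

Tokuyama and Nakano [TN1, Theorem 3] solved Problem 1 in $O(kn+k^{3.5}n^{0.5})$ time with probability $1-3e^{-cn^{0.2}}$, for any constant $c$, using $O(kn)$ space. Their journal paper [TN2] improved the time to $O(kn+k^{2.5}n^{0.5}\log^{1.5}n)$. For polynomially bounded integer weights, general minimum cost flow algorithms now take $(kn)^{1+o(1)}$ time [CKL, BCK], and even $kn\log^{O(1)}n$ expected time [W]. None of these bounds is linear beyond $k=O(n^{1/3}/\log n)$.

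We solve Problem 1 in expected time
$$O\big((kn+k^{2+\varepsilon})(1+\log_n\kappa)\big)$$
for every fixed $\varepsilon>0$ (Theorem 1). For $k\le n^{1-\varepsilon}$ the time is $O(kn)$ if the weights are polynomially bounded integers, or independent random reals in $[0,1]$ with polynomially bounded densities. For $n^{\varepsilon}\le k\le n^{1-\varepsilon}$ and integer weights of $L$ words each, we obtain expected time $O(knL)$, which is linear in the input length for every $L$ (Theorem 2).

The new bound is not strongly polynomial, and we claim no improvement for worst-case real weights of unbounded resolution. Table 1 compares the bounds.

| $k$ | real weights | integer weights $\le n^{O(1)}$ | this paper, $\kappa\le n^{O(1)}$ |
|---|---|---|---|
| $k\le n^{0.2}$ | $O(kn)$ [TN1] | $O(kn)$ [TN1] | $O(kn)$ |
| $k\le n^{1/3}/\log n$ | $O(kn)$ [TN2] | $O(kn)$ [TN2] | $O(kn)$ |
| $n^{1/3}\le k\le n^{1-\varepsilon}$ | $O(k^{2.5}n^{0.5}\log^{1.5}n)$ [TN2] | $kn\log^{O(1)}n$ [W] | $O(kn)$ |

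Table 1: Running times of randomized algorithms

The method is to reduce the gap by a factor $n^{\Omega(1)}$ in $O(kn)$ time. Each reduction reads the whole input a constant number of times and applies a flow algorithm only to much smaller networks. Alternating small subproblems with the addition of violated constraints is an idea of Clarkson [C].

We count one step for an arithmetic operation or comparison on reals, for an operation on $O(\log n)$-bit words, and for drawing a random word. No floor operation on reals is used. Hidden constants may depend on $\varepsilon$, and $n$ is assumed to exceed a suitable constant.

## 2 A geometric interpretation

As in [TN1], regard $u$ as the point $(\omega(u,1),\dots,\omega(u,k))$. A vector $g\in\mathbf R^k$ divides the space into $k$ regions, and $u$ lies in the $j$-th region if $j$ minimizes $\omega(u,j)-g_j$.

Fix a $\lambda$-assignment $a$ with gap $\Delta$, and put
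$$\gamma(u,j)=\omega(u,a(u))-\omega(u,j),\qquad r(u,j;g)=\gamma(u,j)+g_j-g_{a(u)},$$
$$v_u(g)=\max_j r(u,j;g),\qquad \Psi(g)=\sum_u v_u(g).$$
The *violation* $v_u(g)$ is nonnegative. It is zero exactly when $u$ lies in region $a(u)$. For an edge set $E$, let $v_u^E(g)$ be the maximum of $0$ and the values $r(u,j;g)$ with $(u,j)\in E$. Put $\Psi_E=\sum_u v^E_u$.

For every $\lambda$-assignment $x$ and every $g$,
$$\sum_u r(u,x(u);g)=\omega(a)-\omega(x). \tag{2.1}$$
Hence $\Delta\le\Psi(g)$. We call $(a,g)$ a *$\tau$-splitting* if $v_u(g)\le\tau$ for all $u$, and in that case $\Delta\le n\tau$. This is the approximate optimality used in cost scaling [GT].

We use two known algorithms.

**Fact 1** ([BCK, Theorem 1.1]). *In a network with $m$ arcs, integral demands and capacities bounded by $U$, and integral costs bounded by $C$ in absolute value, an integral minimum cost flow can be found deterministically in $m^{1+o(1)}\log U\log C$ time.*

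**Fact 2** ([KS, LLZ]). *In a digraph with $k$ vertices, real arc lengths and no negative cycle, single-source distances can be found in $k^{2+o(1)}$ time with high probability.*

From here to the end of Section 4, the weights are integers of absolute value at most $n^c$, where $c$ is a constant.

A *term* is a function
$$f(g)=\max\Big\{0,\ \max_{j\in J}\,(c_j+g_j-g_i)\Big\},$$
where $i\in B$, $J\subseteq B$, and the $c_j$ are integers. Its *size* is $|J|+1$. A *sum* is a function $F=\sum_f\mu_f f$, where the $f$ are terms and the multiplicities $\mu_f$ are positive integers. Its size is the total size of its terms, ignoring multiplicities. Sums are convex and nonnegative.

**Lemma 1.** *Let $F$ be a sum of size $m$ with all $|c_j|\le C$. Suppose that $m$, $C$ and the multiplicities are at most $n^{O(1)}$. In $(m+k)n^{o(1)}$ time we can find an integer vector $g$ that minimizes $F$ over $\mathbf R^k$ and satisfies $|g_j|\le 2kC$ for all $j$.*

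*Proof.* Build a network with a node for each site and each term. A term $f$ gives an arc $i\to f$ of capacity $\mu_f$ and cost $0$. For each $j\in J$ it gives an arc $f\to j$ of capacity $\mu_f+1$ and cost $-c_j$. For any circulation $\varphi$ and any $g$, flow conservation shows that
$$-\mathrm{cost}(\varphi)=\sum_{f}\sum_{j\in J}\varphi_{fj}(c_j+g_j-g_i)\le F(g). \tag{2.2}$$

Compute a minimum cost circulation by Fact 1. Join a new root to all nodes of its residual network by arcs of cost $0$, and let $\pi$ be the distances from the root. They are found by a second minimum cost flow, which sends one unit from the root to every node with ample capacities. The arcs carrying this flow lie on shortest paths and reach every node. A simple path has at most $2k$ arcs incident to sites, so $|\pi|\le2kC$.

Let $g$ be the restriction of $\pi$ to the sites. The residual arcs give the following relations:

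- $c_j+g_j\le\pi_f$, with equality if $\varphi_{fj}>0$;
- $\pi_f\le g_i$ if $\varphi_{if}<\mu_f$;
- $\pi_f\ge g_i$ if $\varphi_{if}>0$.

Thus $f(g)=0$ unless $\varphi_{if}=\mu_f$, and $f(g)=c_j+g_j-g_i$ whenever $\varphi_{fj}>0$. So (2.2) is an equality for this $g$, which is therefore a minimizer. ∎

**Corollary 1.**

(a) *If $E$ contains the edges of $a$, a cheapest $\lambda$-assignment $a'$ within $E$ can be found in $|E|n^{o(1)}$ time, and $\omega(a)-\omega(a')=\min\Psi_E$. In particular, $\min\Psi=\Delta$.*

(b) *Given an integer $0\le\tau\le n^{O(1)}$, in $O(kn)+k^2n^{o(1)}$ time we can find an integer vector $g$ such that $(a,g)$ is a $\tau$-splitting, or decide that no real vector has this property.*

*Proof.* For (a), the integral circulations in the network of $\Psi_E$ describe the $\lambda$-assignments within $E$. A unit of flow from the term of $u$ to site $j$ moves $u$ to $j$.

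For (b), put $c_{ij}=\max_{a(u)=i}\gamma(u,j)$ for the sites $i$ with $\lambda_i>0$. The required vectors are the zeros of the sum $\sum_i\max\{0,\max_j(c_{ij}-\tau+g_j-g_i)\}$, which has size $O(k^2)$. ∎

## 3 An incremental algorithm

In this section and the next, $0<\varepsilon\le1/5$ and $n^\varepsilon\le k\le n^{1-\varepsilon}$. Given a constant integer $d\ge66/\varepsilon$, let $\sigma$ be the least power of two with $\sigma^{2d^2}\ge n$. Put
$$s=\sigma^2,\qquad q=s^d,\qquad K=s^{2d+1},\qquad b=sK,\qquad T=\sigma K.$$
Then $\sigma=n^{\Omega(1)}$ and $K\le n^{3/d}$. Consequently
$$q^d\ge n,\qquad K^{11}\le n^{\varepsilon/2},\qquad K^3\le k,\qquad kb\le n. \tag{3.1}$$

Divide each set $a^{-1}(i)$ into *blocks* of $b$ points, with at most one smaller block. There are at most $n/b+k\le2n/b$ blocks.

For a block $Q\subseteq a^{-1}(i)$ and a site $j\ne i$, let $L_j$ be the list of the $\min(s,|Q|)$ points of $Q$ with the largest values $\gamma(u,j)$. The list is in nonincreasing order, with ties broken arbitrarily. Let $E_0$ consist of the edges $(u,j)$ with $u\in L_j$, over all blocks. Then $|E_0|\le2kn/K$.

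The next lemma compresses a block by a factor of order $b$, while losing only the smaller factor $K$. We write $t_+=\max(t,0)$.

**Lemma 2.** *For each block $Q$ we can construct in $O(kb)$ time a sum $\Pi_Q=\sum_f\mu_ff$ of size $O(k)$, called its sketch, such that for all $g$ and all $\theta\ge0$,*
$$\Pi_Q(g)\le2\sum_{u\in Q}v_u^{E_0}(g), \tag{3.2}$$
$$\sum_{u\in Q}(v_u(g)-\theta)_+\le K\sum_f\mu_f\,(f(g)-\theta)_+. \tag{3.3}$$

*Proof.* Compute the lists by linear-time selection followed by sorting. This takes $O(kb+ks\log s)=O(kb)$ time. For each $j$, *mark* the edge joining $j$ to the first point of $L_j$.

Next, build a rooted tree whose nodes carry nonempty sets of sites. The root carries $B\setminus\{i\}$. At a node carrying $J$, call a point *popular* if it occurs in at least $|J|/q$ of the lists $L_j$ with $j\in J$. At most $sq$ points are popular at this node. For each $j\in J$ whose list contains an unpopular point, take the first such point $u$. Mark $(u,j)$, and pass $j$ to the child labelled $u$.

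A child carries fewer than $|J|/q$ sites. By (3.1), every node has depth less than $d$. Hence each site has at most $d$ marked edges, and the tree is built in $O(dks)$ time.

The sketch has two kinds of terms.

- For each point $u$ with a marked edge, $f_u$ is the maximum of $0$ and the values $r(u,j;g)$ on its marked edges. Its multiplicity is $1$.
- If $|Q|\ge s$, there is a term $f_Q=\max\{0,\max_{j\ne i} r(u_j,j;g)\}$, where $u_j$ is the last point of $L_j$. Its multiplicity is $s$.

The size is $O(dk)=O(k)$. Clearly $f_u\le v_u^{E_0}$. If $f_Q(g)=r(u_j,j;g)$, then all $s$ points of $L_j$ have $v_u^{E_0}(g)\ge f_Q(g)$. This proves (3.2).

Fix $g$ and $\tau\ge0$. Put
$$S_j=\{u\in Q:r(u,j;g)>\tau\},\qquad S=\bigcup_jS_j,\qquad N=\sum_{f(g)>\tau}\mu_f.$$
We show that $|S|\le KN$. Integrating this inequality over $\tau\ge\theta$ gives (3.3).

If $N\ge s$, then $|S|\le b\le KN$. So assume that $N<s$ and $S\ne\emptyset$. The term $f_Q$, if present, has value at most $\tau$. Therefore each $S_j$ is an initial segment of $L_j$. The first edge of each list is marked, so $N\ge1$.

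Let $P=\{u:f_u(g)>\tau\}$. Call a node *reachable* if all labels on the path to it belong to $P$. Since $|P|<s$, at most $s^d$ nodes are reachable.

For a site $j\neq i$, follow $j$ down from the root for as long as the label of its next node belongs to $S_j$. These labels belong to $P$, so we stop at a reachable node. At that node, either $L_j$ has no unpopular point, or its first unpopular point lies outside $S_j$. In both cases the initial segment $S_j$ consists of popular points. Thus $|S|\le s^d\cdot sq=K\le KN$. ∎

**Note 1.** Keeping the best points for each pair of sites goes back to [TN1], and a related selection is used for directed hypergraphs in [OST]. The distinction between popular and unpopular points resembles the proof of the sunflower lemma [ER].

Suppose we know a bound $G$ with $\Delta\le G\le n^c$, where $G$ is a positive multiple of $n$. Put $\theta=K^6G/n$. Using the terms of the sketch of $Q$, define
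$$Z_Q=2K\sum_f\mu_f(f-\theta)_+,\qquad H=\sum_Q(Z_Q+K\Pi_Q).$$
These are sums, since $(f-\theta)_+$ is a term. As $v\le2(v-\theta)$ for $v>2\theta$, Lemma 2 gives
$$H\le6K\Psi_{E_0},\qquad Z_Q(g)\ge\sum_{u\in Q,\ v_u(g)>2\theta}v_u(g). \tag{3.4}$$

The following algorithm takes a *rule*, which supplies a sum $F_t$ standing in for the points outside a set $U_t$. We require that $F_t$ have size $O(kn/K^3)$ and be produced within that time.

**Algorithm 1;**
1: Construct the sketches, and put $\Phi_0=H$;
2: Compute a minimizer $g^0$ and the minimum $m_0$ of $\Phi_0$;
**for** $t=1,\dots,T$ **do**
 3.1: If $m_{t-1}>K^2G$, give up;
 3.2: $U_t=$ the union of the blocks whose sketch has a term $f$ with $f(g^{t-1})\ge\theta$;
 3.3: Obtain $F_t$ from the rule, and put $\ell_t=F_t+\sum_{u\in U_t}v_u$;
 3.4: Compute a minimizer $g^t$ and the minimum $m_t$ of $\Phi_t=\Phi_{t-1}+\ell_t$;
**end do**
**end**

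The minimizers are computed by Lemma 1. Since $\theta\le G$, they all lie in the set $\mathcal G$ of integer vectors with entries of absolute value at most $6n^{c+1}$. Note that $\log|\mathcal G|=O(n^{1-\varepsilon}\log n)$ and $0\le m_0\le m_1\le\cdots$.

**Lemma 3.** *Algorithm 1 takes $O(kn)$ time, and $|U_t|\le n/K^3$ for all $t$.*

*Proof.* Each block of $U_t$ contributes at least $K\theta$ to $H(g^{t-1})$, and $H(g^{t-1})\le m_{t-1}\le K^2G$. Hence $|U_t|\le bn/K^5\le n/K^3$.

Every $\Phi_t$ therefore has size $O(kn/b+Tkn/K^3)=O(kn/b)$. Step 1 takes $O(kn)$ time. The other steps together take $T(kn/b)n^{o(1)}=kn^{1+o(1)}/\sigma=o(kn)$ time. ∎

Only the points of $U_t$ enter $\ell_t$ exactly. Nevertheless, the increase of the minimum accounts for every large violation. The way we sum these increases below follows the "be the leader" argument of online learning [KV].

**Lemma 4.** *For every $t$,*
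$$m_t-m_{t-1}\ \ge\ \ell_t(g^t)+\sum_{u\notin U_t,\ v_u(g^t)>2\theta}v_u(g^t).$$

*Proof.* Let $Z$ be the sum of $Z_Q$ over the blocks outside $U_t$. All terms in the sketches of these blocks are less than $\theta$ at $g^{t-1}$. So $Z$ vanishes in a neighborhood of $g^{t-1}$.

The function $\Phi_{t-1}-Z$ is a sum, and hence convex. It has a local minimum of value $m_{t-1}$ at $g^{t-1}$, so it is at least $m_{t-1}$ everywhere. Therefore
$$m_t=\Phi_{t-1}(g^t)+\ell_t(g^t)\ge m_{t-1}+Z(g^t)+\ell_t(g^t).$$
Now apply (3.4). ∎

Our first rule turns a good guess of the optimum, which need not respect the capacities, into a good $\lambda$-assignment.

**Proposition 1.** *Let $\Delta\le G$. Suppose we are given a map $y:A\to B$ that differs from some minimum cost $\lambda$-assignment $x$ on at most $4n/K^7$ points. Then a $\lambda$-assignment of gap at most $14G/\sigma$ can be found deterministically in $O(kn)$ time.*

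*Proof.* Run Algorithm 1 with
$$F_t(g)=\sum_{u\notin U_t}r(u,y(u);g)_+.$$
This sum has size at most $2n\le2kn/K^3$.

Let $E$ consist of $E_0$, the edges of $a$ and $y$, and all edges at points of $\bigcup_tU_t$. Then $|E|=O(kn/K)$. Return a cheapest $\lambda$-assignment within $E$. By Corollary 1(a), this takes $o(kn)$ time and gives the gap $\Delta-\Delta_E$, where $\Delta_E=\min\Psi_E\le\Delta$.

We have $\ell_t\le\Psi_E$ and $H\le6K\Psi_E$. Hence
$$m_t\le(6K+T)\Delta_E\le K^2G,$$
and the algorithm does not give up.

Consider the right side of Lemma 4. A point $u$ contributes at least $r(u,x(u);g^t)$ if $u\in U_t$, or $v_u(g^t)>2\theta$, or $y(u)=x(u)$. Each of the at most $4n/K^7$ remaining points has a nonnegative contribution and satisfies $r(u,x(u);g^t)\le2\theta$. By (2.1),
$$m_t-m_{t-1}\ge\Delta-8\theta n/K^7=\Delta-8G/K.$$
Summing over $t$ and dividing by $T$ gives $(1+6/\sigma)\Delta_E\ge\Delta-8G/K$. Thus $\Delta-\Delta_E\le14G/\sigma$. ∎

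## 4 A randomized algorithm

We obtain the guess $y$ from an approximate minimizer of $\Psi$. Since Lemma 4 accounts for the large violations, a random sample only has to estimate the small ones.

**Proposition 2.** *If $\Delta\le G$, then in $O(kn)$ time we can find, with probability $1-O(\sigma^{-1/2})$, a vector $g\in\mathcal G$ with $\Psi(g)\le\Delta+G/\sqrt\sigma$.*

*Proof.* Let $R_t$ contain each point outside $U_t$ independently with probability $K^{-4}$. Run Algorithm 1 with $F_t=K^4\sum_{u\in R_t}v_u$, giving up also if $|R_t|>n/K^3$. Return $g=g^t$ for an index $t$ that minimizes $m_t-m_{t-1}$. The time bound follows from Lemma 3.

For the analysis, let the process continue even where it would give up. Condition on everything before $R_t$ is drawn, fix $g'\in\mathcal G$, and put
$$\mu=\sum_{u\notin U_t,\ v_u(g')\le2\theta}v_u(g').$$
The contribution of these points to $F_t(g')$ has mean $\mu$. It is a sum of independent variables in $[0,D]$, where $D=2K^{10}G/n$. By the Chernoff bound, it is less than $\mu-z$ with probability at most $\exp(-z^2/(2D\mu))$. Take $z=(\mu+G)/\sigma$, so that $z^2\ge4\mu G/\sigma^2$. It follows that
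$$F_t(g')\ge(1-1/\sigma)\mu-G/\sigma \tag{4.1}$$
fails with probability at most $\exp(-n/(\sigma^2K^{10}))\le\exp(-n^{1-\varepsilon/2})$. If $\mu=0$, (4.1) is trivial.

Let $\mathcal E$ be the event that (4.1) holds for all $t$ and all $g'\in\mathcal G$, and that $|R_t|\le n/K^3$ for all $t$. A union bound and the Chernoff bound for $|R_t|$ show that $\mathcal E$ fails with probability less than $1/\sigma$.

Fix a minimizer $g^*$ of $\Psi$. Each $\ell_t(g^*)$ has expectation $\Psi(g^*)=\Delta$, and $H(g^*)\le6K\Delta$. Hence
$$\mathrm E[m_T]\le(6K+T)\Delta. \tag{4.2}$$

On $\mathcal E$, Lemma 4 and (4.1) give $m_t-m_{t-1}\ge(1-1/\sigma)\Psi(g^t)-G/\sigma$ for all $t$. The smallest increase is at most $m_T/T$. So the nonnegative variable $X=\Psi(g)-\Delta$ satisfies
$$X/2\le m_T/T-\Delta+2G/\sigma\qquad\text{on }\mathcal E.$$
The right side is always at least $-G$, and by (4.2) its expectation is at most $8G/\sigma$. Therefore $\mathrm E[X\mathbf 1_{\mathcal E}]\le18G/\sigma$.

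Markov's inequality gives $\Pr(X\mathbf 1_{\mathcal E}>G/\sqrt\sigma)\le18/\sqrt\sigma$. Applied to (4.2), it also gives $\Pr(m_T>K^2G)\le7/\sigma$. If $\mathcal E$ holds and neither of these two events occurs, the algorithm does not give up and its output is as claimed. ∎

The region containing $u$ is a reliable guess only if $u$ is not close to its boundary. We make such close points rare by perturbing the weights. The distribution is a discrete version of the exponential shifts of [KV, MPX].

Let $h$ be a power of two with $n^{\Omega(1)}\le h\le n^{\varepsilon/2}$, and let $\rho$ be a positive integer. Independently for every edge, put $\xi(u,j)=hX+Y$. Here $X$ and $Y$ are independent, $\Pr(X=i)=2^{-i-1}$ for $i\ge0$, and $Y$ is uniform on $\{0,\dots,h-1\}$. Put $\omega'=\omega-\rho\xi$.

Call $u$ *ambiguous* for $g$ if the two smallest of the $k$ numbers $\omega'(u,j)-g_j$ differ by less than $\rho$.

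**Lemma 5.** *With probability $1-\exp(-n^{\Omega(1)})$, the variables $X$ are generated by at most $4kn$ coin tosses, every $\xi(u,j)$ is less than $h^2$, and every $g\in\mathcal G$ has at most $2n/h$ ambiguous points.*

*Proof.* The first two statements fail with probabilities $\exp(-\Omega(kn))$ and at most $kn2^{-h}$, respectively.

For an integer $m\ge0$ with $i=\lfloor m/h\rfloor$, we have $\Pr(\xi=m)=2^{-i-1}/h$ and $\Pr(\xi\ge m)\ge2^{-i-1}$. Hence
$$\Pr(\xi\ge t+1)\ge(1-1/h)\Pr(\xi\ge t)\qquad\text{for every real }t.$$

Fix $u$ and $g$. Put $z_j=(g_j-\omega'(u,j))/\rho$ and $\bar z_j=\max_{l\ne j}z_l$. The events $z_j\ge\bar z_j+1$ are disjoint, and $\bar z_j$ is independent of $\xi(u,j)$. Thus the probability that $u$ is not ambiguous is
$$\sum_j\Pr(z_j\ge\bar z_j+1)\ge(1-1/h)\sum_j\Pr(z_j\ge\bar z_j)\ge1-1/h.$$

Different points are independent. So more than $2n/h$ points are ambiguous for $g$ with probability at most $e^{-n/(3h)}$. A union bound over $\mathcal G$ finishes the proof. ∎

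We use the parameters of Section 3 twice. Let $\sigma_1,K_1$ correspond to $d_1=\lceil66/\varepsilon\rceil$, and let $\sigma_2,K_2$ correspond to $d_2=400d_1^2$. Let $h$ be the largest power of two with $h^8\le\sigma_1$. Then $h\ge n^{1/(16d_1^2)}/2$, whereas $K_2^7\le n^{21/(400d_1^2)}$. Thus
$$h^4\le\sqrt{\sigma_1},\qquad K_2^7\le h. \tag{4.3}$$

The next algorithm takes integer weights in $[0,n^{c-2}]$, where $c\ge4$.

**Algorithm 2;**
1: $a=$ any $\lambda$-assignment;
2: $G=$ the least number of the form $n2^i$ that is at least $n^{c-1}$;
**while** $G\ge n^2$ **do**
 3.1: Draw $\omega'$ with $\rho=G/(nh^3)$, giving up if more than $4kn$ tosses are needed or some $\xi(u,j)\ge h^2$;
 3.2: Apply Proposition 2 to $\omega',a,2G$ with $d=d_1$, obtaining $g$;
 3.3: For each $u$, let $y(u)$ be a site minimizing $\omega'(u,j)-g_j$;
 3.4: Apply Proposition 1 to $\omega',a,2G,y$ with $d=d_2$, and replace $a$ by the result;
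 3.5: $G=32G/\sigma_2$;
**end do**
4: Apply Corollary 1(b) to $\omega$ and $a$ with $\tau=n^2$, giving up if there is no such vector;
**end**

**Proposition 3.** *Let $n^\varepsilon\le k\le n^{1-\varepsilon}$, and let the weights be nonnegative integers bounded by $n^{O(1)}$. Algorithm 2 takes $O(kn)$ time. It returns an $n^2$-splitting with probability $1-n^{-\Omega(1)}$, and otherwise gives up.*

*Proof.* Inside the loop, $G/n$ is a power of two and at least $n$, so $\rho$ is an integer. Both $2G$ and the absolute values of the perturbed weights are at most $n^c$. Since $\sigma_2=n^{\Omega(1)}$, there are $O(1)$ iterations. Each takes $O(kn)$ time, whether or not it succeeds. Step 4 also takes $O(kn)$ time, and any answer it returns is correct.

We show that an iteration preserves the condition $\Delta\le G$ with probability $1-n^{-\Omega(1)}$. Assume the conclusion of Lemma 5. The perturbation lowers the cost of every assignment by an amount between $0$ and $n\rho h^2=G/h$. Hence the gap $\Delta'$ of $a$ under $\omega'$ is at most $2G$, and Proposition 2 applies. Assume that it succeeds.

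Let $x$ be a minimum cost $\lambda$-assignment under $\omega'$, and define $r$, $v_u$ and $\Psi$ with respect to $\omega'$. By (2.1) and (4.3),
$$\sum_u\big(v_u(g)-r(u,x(u);g)\big)=\Psi(g)-\Delta'\le2G/h^4.$$
All summands are nonnegative. An unambiguous point with $x(u)\ne y(u)$ contributes at least $\rho$, so there are at most $2n/h$ such points. Including the ambiguous points, $x$ and $y$ differ on at most $4n/h\le4n/K_2^7$ points.

By Proposition 1, the new assignment has gap at most $28G/\sigma_2$ under $\omega'$. Under $\omega$, its gap is at most $28G/\sigma_2+G/h\le32G/\sigma_2$. This proves the claim.

If all iterations succeed, then $\Delta<n^2$ at Step 4. A minimizer of $\Psi$ has every violation at most $\Delta$, so Step 4 succeeds. ∎

## 5 General weights

To handle real weights, we round them. Rounding all $kn$ weights by binary search would cost a logarithmic factor, which the next lemma avoids.

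**Lemma 6.** *Proposition 3 remains true if each integer weight is given only as $\lfloor w(u,j)\rfloor$, for a real number $0\le w(u,j)\le n^{O(1)}$.*

*Proof.* In each iteration, and before Step 4, round the $n$ weights on the edges of $a$ by binary search. Three operations inspect all edges: choosing the lists $L_j$, choosing $y(u)$, and finding the maxima $c_{ij}$.

Each of these orders quantities of the form $\lfloor w(u,j)\rfloor+I$, where $I$ is a known integer, and allows arbitrary tie-breaking. We may order the reals $w(u,j)+I$ instead.

All other operations use only the weights of the $k^2$ edges attaining the $c_{ij}$, and of edges occurring in the sums $\Phi_t$ or the sets $E$. Their number is $O(k^2+kn/K_2)$. Rounding these by binary search takes $o(kn)$ time. ∎

**Theorem 1.** *Fix $\varepsilon>0$. For all $k\le n$ and all real weights, a Las Vegas algorithm finds a minimum cost $\lambda$-assignment in expected time*
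$$O\big((kn+k^{2+\varepsilon})(1+\log_n\kappa)\big),$$
*using $O(kn+k^{2+\varepsilon})$ space. It need not know the resolution $\kappa$.*

*Proof.* It suffices to prove the bound with $k^{2+2\varepsilon}$, for $0<\varepsilon\le1/5$. If $k<n^\varepsilon$, run the algorithm of [TN1], restarting whenever it exceeds its $O(kn)$ bound. Assume from now on that $k\ge n^\varepsilon$ and $W>0$.

We use cost scaling. Any $a$, together with $g=0$, is a $W$-splitting. A *phase* turns a $\tau$-splitting $(a,g)$ into a $(\tau/n)$-splitting, as follows. Put $M=2n^3$ and
$$w(u,j)=\min\Big\{2nM,\ \frac M\tau\big(\tau-r(u,j;g)\big)\Big\}.$$
These numbers are nonnegative, and $w(u,a(u))=M$.

Find an $n^2$-splitting $(a',g')$ for the weights $\lfloor w\rfloor$.

- If $k\le n^{1-\varepsilon}$, use Lemma 6, repeating until it succeeds. The expected time is $O(kn)$.
- If $k>n^{1-\varepsilon}$, round all weights and apply both parts of Corollary 1. The time is $kn^{1+o(1)}=O(k^{2+2\varepsilon})$.

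The rounded cost of $a'$ is at most $nM+n^3<2nM$. So $a'$ uses no edge whose weight was truncated to $2nM$. Undoing the truncation only raises the weights of other edges, which increases no violation. Undoing the rounding increases each violation by less than $1$. The violations are now at most $2n^2=M/n$. Hence $(a',\,g+(\tau/M)g')$ is a $(\tau/n)$-splitting for $\omega$.

After each phase, test the current assignment $a$ for optimality. Form the digraph on the sites in which each site $i$ with $\lambda_i>0$ has an arc of length $-c_{ij}$ to every $j\neq i$. Here $c_{ij}$ is computed from the real weights. Add a root with arcs of length $0$ to all sites. Run the algorithm of Fact 2 up to its time limit, and stop if it returns a vector $\pi$ with $\pi_j\le\pi_i-c_{ij}$ on all arcs between sites. The test takes $O(kn)+k^{2+o(1)}$ time.

If we stop, $(a,\pi)$ is a $0$-splitting, so $a$ is optimal. Conversely, if $a$ is optimal there is no negative cycle, since such a cycle would give a cheaper $\lambda$-assignment. The test then succeeds with probability at least $1/2$.

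After $i$ phases the gap is at most $nW/n^i$. If $i>1+\log_n\kappa$, the gap is therefore zero. From then on, the expected number of further phases is $O(1)$. ∎

**Corollary 2.** *For integer weights of absolute value $n^{O(1)}$, Problem 1 can be solved in $O(kn+k^{2+\varepsilon})$ time with probability $1-n^{-c'}$, for any constant $c'$. In particular, the time is $O(kn)$ if $k\le n^{1-\varepsilon}$.*

*Proof.* Omit the optimality test, and stop when $n\tau<1$. There are $O(1)$ phases. Each attempt in a phase fails with probability $n^{-\Omega(1)}$, so a constant number of attempts suffices. ∎

The bound $O(kn)$ cannot be improved when $k\ge2$ and all $\lambda_j$ are positive. Give one random edge weight $0$ and all others weight $1$. An algorithm that reads a fraction $\alpha$ of the weights succeeds with probability at most $\alpha+1/k$.

The next corollary uses the standard isolation argument of smoothed analysis [BV].

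**Corollary 3.** *If the weights are independent random reals in $[0,1]$, each with density at most $n^{O(1)}$, the expected time in Theorem 1 is $O(kn+k^{2+\varepsilon})$.*

*Proof.* Let $\phi$ bound the densities. If $\delta<t$, then for some edge $e$ the best cost using $e$ and the best cost avoiding $e$ are both finite and differ by less than $t$. With the other weights fixed, this difference is $\omega(e)$ plus a constant. Hence $\Pr(\delta<t)\le2kn\phi t$, and $\mathrm E[\log_n\kappa]=O(1)$. ∎

Finally, long integer weights can be processed one word at a time, without unit-cost arithmetic on long numbers.

**Theorem 2.** *Fix $\varepsilon>0$ and let $n^\varepsilon\le k\le n^{1-\varepsilon}$. On a RAM with $\Theta(\log n)$-bit words, Problem 1 for integer weights of $L$ words each can be solved in $O(knL)$ expected time.*

*Proof.* We may assume that $\varepsilon\le1/5$. First consider nonnegative integer weights bounded by $n^{O(1)}$. Multiply them by $n^4$ and apply Proposition 3 until it succeeds. The resulting gap is at most $n^3<n^4$, and hence is zero. Corollary 1(b) then gives a $0$-splitting for the unmultiplied weights. All computations here are word operations.

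In general, shift the weights to be nonnegative. Write them with $O(L)$ digits in a base $\beta\in[n,2n)$ that is a power of two. Let $\omega_i$ be the weights formed by the first $i$ digits. We maintain a set of *live* edges with integer weights $0\le z<n$, subject to three conditions.

1. Every optimal assignment for $\omega$ uses only live edges.
2. On assignments using only live edges, the $z$-cost and the $\omega_i$-cost differ by a constant.
3. One such assignment has $z$-cost $0$.

For $i=0$, all edges are live and $z=0$.

To advance, give each live edge the weight $\beta z$ plus its next digit, and give every other edge the weight $2n^2$. Compute a $0$-splitting $(a,g)$ for these weights in $O(kn)$ expected time. By condition 3, the cost of $a$ is less than $2n^2$, so $a$ uses only live edges. Let the new value of $z(u,j)$ be $-r(u,j;g)\ge0$, computed from these weights. Discard the live edges with $z\ge n$.

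By (2.1), conditions 2 and 3 are restored. A previously live assignment that uses a discarded edge costs at least $n$ more than $a$ under $\omega_{i+1}$. The remaining digits contribute less than $n$ to any assignment in these units. So that assignment is not optimal for $\omega$, and condition 1 is preserved. After the last digit, $a$ is optimal. ∎

## 6 Concluding remarks

For weights of polynomial resolution, the minimum cost $\lambda$-assignment problem can be solved in linear time whenever $k\le n^{1-\varepsilon}$. The hidden constant is large, since Algorithm 2 makes $O(\varepsilon^{-4})$ iterations.

Unlike the bounds of [TN1, TN2], ours depends on the resolution, and the failure probability in Corollary 2 is only polynomially small. Running our algorithm in alternation with theirs retains all the time guarantees at the cost of a constant factor.

We do not know whether the factor $1+\log_n\kappa$ can be removed from Theorem 1. We also do not know whether Corollary 2 has a deterministic counterpart.
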